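# Sharp lower bounds for the estimation of generalized extremiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized extremile minimizes an expected loss under a distorted distribution. We ask how accurately any estimator can recover it from $n$ observations. For every continuous distortion and every convex, coercive loss, we show that the minimax error over the whole domain of the functional equals Le Cam's two-point lower bound up to absolute constants, at confidence $1-\alpha$ with $e^{-n}\le\alpha\le1/n$ and $n\ge10$. One estimator without tuning parameters attains the bound, and it satisfies a corresponding local bound at each distribution. An example shows that the equality can fail when $\log(1/\alpha)=o(\log n/\log\log n)$. For losses $(c-h(x))^2$, with $h$ of finite $q$-variation and a distortion density of finite $p$-variation, we find the worst-case rate explicitly. It is the root-$n$ rate exactly when $1/p+1/q>1$. The usual rank-weighted estimator can miss the optimal rate by a power of $n$.

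**Keywords:** Bayesian bootstrap, distortion risk measure, extremile, Hellinger modulus, minimax lower bound, $p$-variation.

## 1 Introduction

Quantiles, expectiles and the extremiles of Daouia et al. (2019) all solve weighted minimization problems. Debrauwer, Gijbels and Herrmann (2024), cited below as [DGH], unified them. Let $X\sim F$, let $D$ be a distribution function on $[0,1]$, and let $X_D\sim D\circ F$. For a loss $\ell$, their *generalized extremile* is
$$
t(F)\in\operatorname*{arg\,min}_{c\in\mathbb R}\ \mathbb E\,[\ell(X_D,c)-\ell(X_D,0)].
$$
When $D$ has a density $d$, they estimate it by the root $T_n^*$ of
$$
\sum_{i=1}^n d\Big(\frac{i}{n+1}\Big)\,\ell'(X_{i:n},c)=0,
$$
where $\ell'$ is the derivative in $c$. Their asymptotic normality theorem assumes that $\ell$ is convex in $c$ and that $\ell'(\cdot,c)$ is a difference of monotone functions. It also imposes conditions on $d$, on moments, on curvature and on equicontinuity. They ask which conditions are really needed.

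We study the accuracy that can be reached by any estimator. The basic obstruction is due to Le Cam (1973): two distributions at Hellinger distance $H$ cannot be told apart reliably when $nH^2$ is small. The error is therefore at least of the order of
$$
\omega(r)=\sup\{|t(F)-t(G)|:H(F,G)\le r\},\qquad r=\sqrt{\log(1/\alpha)/n}.
$$

Such a bound need not be attainable. It is attainable for linear functionals on convex models (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Juditsky and Nemirovski (2020) allow functionals whose sublevel and superlevel sets are unions of a controlled number of convex sets. Compton and Valiant (2025) give positive and negative results for location models. These results do not cover generalized extremiles, since a distortion destroys the convexity of $\{F:t(F)\le c\}$. Finite-sample bounds for risk measures concern particular classes; see Bartl and Tangpi (2020) for plug-in estimators and Bartl and Eckstein (2024) for expected shortfall.

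Our main result is that the two-point bound is the true limit for every continuous $D$ and every convex, coercive loss, when $e^{-n}\le\alpha\le1/n$ (Theorem 3.3). The loss need only be measurable in $x$. The result follows from an inequality with an absolute constant $K$ (Theorem 3.2): outside an event of probability $Kn^7e^{-nr^2}$, the median of the Bayesian bootstrap lies between the extreme values of $t$ on the Hellinger ball of radius $r$ around $F$.

Three constructions complete the picture. The first shows how roughness of the loss and of the distortion together rule out the root-$n$ rate (Theorem 3.1). The second shows that $T_n^*$ can be polynomially suboptimal, and that one branch of the normality theorem in [DGH] needs an extra assumption (Proposition 3.1). The third shows that the restriction on $\alpha$ is necessary, up to a factor $\log\log n$ in $\log(1/\alpha)$ (Theorem 3.4).

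Section 2 fixes the setting and records the two-point bound. Section 3 contains the results on estimation, and Section 4 discusses what remains open. The longer proofs are in the Appendices.

## 2 Generalized extremiles and their modulus of continuity

### 2.1 The functional

Observations take values in a closed set $\mathcal X\subset\mathbb R$. We identify a law $G$ with its distribution function and write $G^{-1}$ for its left-continuous quantile function. Our standing assumptions are the following.

**(C1)** $D$ is a continuous distribution function with $D(0)=0$ and $D(1)=1$.

**(C2)** $\ell:\mathcal X\times\mathbb R\to\mathbb R$ is Borel in $x$. For each $x$, the map $c\mapsto\ell(x,c)$ is convex and tends to $\infty$ as $|c|\to\infty$.

Let $\ell'$ be the right derivative in $c$. Let $\mathcal P$ be the set of laws $G$ on $\mathcal X$ for which
$$
\lambda_G(c)=\int\ell'(x,c)\,\mathrm d(D\circ G)(x)=\int_0^1\ell'(G^{-1}(u),c)\,\mathrm dD(u)
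$$
converges absolutely for every $c$. The function $\lambda_G$ is nondecreasing and right-continuous, and it takes both signs by (C2) and monotone convergence. We take $t(G)$ to be the smallest minimizer, so that
$$
t(G)\le c\iff\lambda_G(c)\ge0. \tag{1}
$$

**Remark 2.1.** Call a compact set $B\subset\mathcal X$ *regular* if all the functions $\ell'(\cdot,j)$, $j\in\mathbb Z$, are continuous on $B$. By monotonicity in $c$, every law on a regular set belongs to $\mathcal P$. By Lusin's theorem, every law $F$ gives mass arbitrarily close to one to some regular set. We write $F_B=F(\,\cdot\mid B)$.

### 2.2 The two-point bound

Put $H^2(F,G)=\int(\sqrt{\mathrm dF}-\sqrt{\mathrm dG})^2$. Whenever a level $\alpha$ appears, we assume $n\ge10$ and $e^{-n}\le\alpha\le1/10$, and we write
$$
\varepsilon_{n,\alpha}=\sqrt{\log(1/\alpha)/n}.
$$

**Definition 2.1.** For $F\in\mathcal P$, let $t_F^-(r)$ and $t_F^+(r)$ be the infimum and supremum of $t(G)$ over $G\in\mathcal P$ with $H(F,G)\le r$. The local and global moduli are
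$$
\omega_F(r)=\max\{t_F^+(r)-t(F),\ t(F)-t_F^-(r)\},\qquad \omega(r)=\sup_{F\in\mathcal P}\omega_F(r).
$$

**Definition 2.2.** The minimax error $R_{n,\alpha}$ is the infimum of the numbers $a$ for which some estimator $T$, possibly randomized and based on $n$ i.i.d. observations, satisfies $P_F(|T-t(F)|>a)\le\alpha$ for all $F\in\mathcal P$.

These quantities may be infinite.

**Proposition 2.1.** For $r>0$ and $k\ge1$, we have $\omega(kr)\le5k\,\omega(r)$.

*Proof.* Let $H(F,G)\le kr$. Choose a regular $B$ with $H(F,F_B)\le r/4$ and $H(G,G_B)\le r/4$. The square roots of the densities of $F_B$ and $G_B$ are joined by a great-circle arc of length at most $1.2\,H(F_B,G_B)\le1.8kr$. Its points correspond to laws on $B$. Thus $F$ and $G$ are joined within $\mathcal P$ by at most $\lceil1.8k\rceil+2\le5k$ steps of length at most $r$. ∎

The next statement is Le Cam's argument in our notation.

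**Proposition 2.2.** Let $F,G\in\mathcal P$ with $H(F,G)\le\varepsilon_{n,\alpha}/2$. Under at least one of these laws, any estimator errs by at least $|t(F)-t(G)|/2$ with probability greater than $\alpha$. Consequently,
$$
R_{n,\alpha}\ge\omega(\varepsilon_{n,\alpha})/20 .
$$

*Proof.* The sum of the two error probabilities is at least $\int\min(\mathrm dF^{\otimes n},\mathrm dG^{\otimes n})$, which is at least $\frac12(1-H^2/2)^{2n}$ (Tsybakov, 2009, Lemma 2.3). Since $1-x/2\ge2^{-x}$ on $[0,1]$, the sum is at least $\frac12\alpha^{(\log4)/4}>2\alpha$. Hence $R_{n,\alpha}\ge\frac12\omega(\varepsilon_{n,\alpha}/2)$, and Proposition 2.1 applies. ∎

## 3 Estimation

Let $V_1\le\dots\le V_{n-1}$ be uniform order statistics, independent of the sample, and put $V_0=0$ and $V_n=1$. The Bayesian bootstrap measure of Rubin (1981) is
$$
\widehat G_n=\sum_{i=1}^n(V_i-V_{i-1})\,\delta_{X_{i:n}}.
$$
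Given the sample, it has the law of $\sum_iE_i\delta_{X_i}/\sum_iE_i$, with independent standard exponential variables $E_i$. Its generalized extremile $\widetilde T_n=t(\widehat G_n)$ is the smallest $c$ with
$$
\sum_{i=1}^n\{D(V_i)-D(V_{i-1})\}\,\ell'(X_{i:n},c)\ge0 .
$$
Our estimator $T_n$ is the smallest conditional median of $\widetilde T_n$ given the sample. It is nonrandomized and does not depend on $\alpha$. If $T_n$ lies outside an interval $I$, then so does $\widetilde T_n$ with conditional probability at least $1/2$. Therefore
$$
P_F(T_n\notin I)\le2P_F(\widetilde T_n\notin I). \tag{2}
$$
We begin with a family of losses for which the rates are explicit, and then treat arbitrary pairs $(D,\ell)$.

### 3.1 Square-type losses

Let $\ell(x,c)=(c-h(x))^2$ and let $D$ have density $d$, so that $t(F)=\mathbb E\,h(X_D)$. Up to a factor and terms free of $c$, this covers the square loss and the losses G1, G2 and G4 of [DGH]. For $1\le p<\infty$, put
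$$
\|f\|_{[p]}=\sup|f|+\sup_{x_0<\dots<x_k}\Big(\sum_i|f(x_i)-f(x_{i-1})|^p\Big)^{1/p}.
$$
For $0<r\le1$, define
$$
\rho_s(r)=\begin{cases}r,&s>1,\\ r\log(e/r),&s=1,\\ r^s,&0<s<1.\end{cases}
$$

**Theorem 3.1.** Let $1\le p,q<\infty$ and $s=1/p+1/q$.

(i) **[Lower bound]** If $p,q>1$, there are a function $h$ on $\mathcal X=[0,3]$, Hölder of order $1/q$, and a density $1/2\le d\le3/2$, Hölder of order $1/p$, such that for all $n$ and $\alpha$ in our range,
$$
R_{n,\alpha}\ge c_{p,q}\,\rho_s(\varepsilon_{n,\alpha}),\qquad c_{p,q}>0.
$$

(ii) **[Attainment]** If $\|d\|_{[p]}$ and $\|h\|_{[q]}$ are finite, then for every $F$, with probability at least $1-\alpha$,
$$
|T_n-t(F)|\le C_{p,q}\,\|d\|_{[p]}\,\|h\|_{[q]}\,\rho_s(\varepsilon_{n,\alpha}).
$$

The proof is in Appendix A.1.

**Remark 3.1.** Assumption (A3) of [DGH] is a local version of the case $q=1$, as is usual for functions of order statistics (Shorack, 1972). Theorem 3.1 shows that the root-$n$ rate extends to the whole class exactly when $1/p+1/q>1$. This is the condition of Young (1936) for Stieltjes integration. Dudley (1992) used it to study differentiability of statistical functionals.

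The estimator $T_n^*$ does not have property (ii), even for the ordinary square loss.

**Proposition 3.1.** Let $0<\gamma<1/2$, let $X$ be uniform on $\mathcal X=[0,1]$, and let $\ell(x,c)=(c-x)^2$. There is a density $1/2\le d\le3/2$, Hölder of order $\gamma$, with the following properties. Assumptions (A1), (A3), (A8), (A9) and (A10) of [DGH] hold, as does (A4) for all moments. Nevertheless, for some $c_0>0$,
$$
P\big(T_n^*-t(F)\ge c_0n^{-\gamma}\big)\to1\qquad\text{along }n=2^l-1 .
$$

The proof is in Appendix A.2. In this example $T_n$ has the root-$n$ rate, by Theorem 3.1(ii) with $q=1$.

It follows that Lemma 3.4 of [DGH], and their Theorem 3.2 under its second set of assumptions, need a further condition on $d$. The branch based on (A6) is not affected. The cause is the error of a Riemann sum, which Stigler (1974) controls for L-statistics by a Hölder condition of order above $1/2$.

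### 3.2 General convex losses and distortions

We now assume only (C1) and (C2).

**Theorem 3.2.** There is an absolute constant $K\ge1$ such that, for every pair $(D,\ell)$, every $F\in\mathcal P$, every $n\ge1$ and every $r>0$,
$$
P_F\big(T_n\notin[t_F^-(r),\,t_F^+(r)]\big)\le K\,n^7e^{-nr^2}. \tag{3}
$$

For convex sets of distributions, large deviation bounds for the empirical measure are known to hold at every sample size (Csiszár, 1984). Inequality (3) is a statement of this kind for the nonconvex sets in (1).

Its proof, in Appendix B, collects the error probabilities for all sample sizes in one entire function. Their asymptotic decay determines the exponential type of this function. A unitarity argument bounds the function on the imaginary axis by a polynomial that is free of $D$, $\ell$ and $F$. The Phragmén–Lindelöf principle then gives a bound at each fixed $n$.

**Theorem 3.3.** There is an absolute constant $C$ such that the following statements hold for every pair $(D,\ell)$, every $n\ge10$ and $e^{-n}\le\alpha\le1/10$.

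(i) **[Local bound]** For every $F\in\mathcal P$, with probability at least $1-\alpha$,
$$
|T_n-t(F)|\le\omega_F\Big(C\sqrt{\log(n/\alpha)/n}\Big).
$$

(ii) **[Minimax error]** If $\alpha\le1/n$, then
$$
\tfrac1{20}\,\omega(\varepsilon_{n,\alpha})\le R_{n,\alpha}\le C\,\omega(\varepsilon_{n,\alpha}),
$$
and $T_n$ attains the upper bound.

*Proof.* For (i), take $r^2=\log(Kn^7/\alpha)/n$ in (3). If $\alpha\le1/n$, then $\log(n/\alpha)\le2\log(1/\alpha)$. Part (ii) now follows from (i) and Propositions 2.1 and 2.2, after enlarging $C$. ∎

**Remark 3.2.** Part (i) gives optimality at each $F$ in the sense of the hardest local alternative (Cai and Low, 2015). By Proposition 2.2, no estimator can guarantee an error below $\frac12\omega_F(\varepsilon_{n,\alpha}/2)$ both at $F$ and at a suitably chosen neighbour. For $\alpha\le1/n$, the radius in (i) is larger only by an absolute factor.

**Remark 3.3.** The modulus is infinite for the mean on $\mathcal X=\mathbb R$, in line with Bahadur and Savage (1956). Part (ii) shows that, in its range of $\alpha$, an infinite modulus is the only obstruction to a finite uniform error bound.

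### 3.3 Applications and limits of the general result

For familiar losses the modulus is easy to evaluate. Put
$$
\omega_D(r)=\sup\big\{|D(u)-D(v)|:(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2\le r^2\big\}.
$$

**Corollary 3.1.** Let $\mathcal X=[0,1]$ and $\ell(x,c)=|\delta-1_{\{x\le c\}}|(x-c)^2$ with $0<\delta<1$. For every continuous $D$ and $\alpha\le1/n$, we have $R_{n,\alpha}\asymp\omega_D(\varepsilon_{n,\alpha})$, with constants depending only on $\delta$.

*Proof.* Let $H(F,G)\le r$. Grouping into two cells does not increase $H$, so $\sup|D\circ F-D\circ G|\le\omega_D(r)$. Since $\ell'$ is 2-Lipschitz in $x$, integration by parts gives $|\lambda_F-\lambda_G|\le2\omega_D(r)$. Both functions have slope at least $2\min(\delta,1-\delta)$. Hence $\omega\le\omega_D/\min(\delta,1-\delta)$.

Conversely, the law with mass $u$ at $0$ and $1-u$ at $1$ has
$$
t=\frac{\delta(1-D(u))}{\delta(1-D(u))+(1-\delta)D(u)} .
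$$
Differentiating with respect to $D(u)$ gives $\omega\ge\delta(1-\delta)\omega_D$. Now apply Theorem 3.3(ii). ∎

For the proportional hazard distortion $D(u)=1-(1-u)^{1/\tau}$, $\tau\ge1$, the minimax error is thus of order $\{\log(1/\alpha)/n\}^{\min(1/2,\,1/\tau)}$.

The restriction on $\alpha$ in Theorem 3.3(ii) cannot be removed, even for a smooth loss and a convex distortion.

**Theorem 3.4.** Let $\mathcal X=\mathbb R$ and $\ell(x,c)=(c-\cos\pi x)^2$. Let $D=\sum_{j\ge0}2^{-j-1}\,\mathrm U[1-4^{-j},1]$, a mixture of expected shortfall distortions. There are constants $C,c_0>0$ such that, for $0<r\le1$ and all large $n$,
$$
\omega(r)\le Cr\sqrt{\log(e/r)},\qquad R_{n,1/10}\ge\frac{c_0\log n}{\sqrt{n\log\log n}} .
$$
In particular, $R_{n,\alpha}/\omega(\varepsilon_{n,\alpha})\to\infty$ whenever $\log(1/\alpha)=o(\log n/\log\log n)$.

The proof is in Appendix C. It also shows that no estimator satisfies (3) with $n^7$ replaced by $n^{o(1/\log\log n)}$.

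**Remark 3.4.** Convexity cannot simply be dropped from Theorem 3.2. Take $D(u)=u$ and the densities $f_j(x)=1+\frac12\operatorname{sign}\sin(2^j\pi x)$ on $[0,1]$. Let $\ell(x,j)=-f_j(x)$ for positive integers $j$, and $\ell(x,c)=0$ for all other $c$.

We have $\int f_j^2=5/4$ and $\int f_jf_k=1$ for $k\ne j$. So $j$ is the unique minimizer throughout the Hellinger ball of radius $1/10$ around $f_j$. Yet every estimator $T$ satisfies $P_{f_j}(T=j)\le(3/2)^nP_{\mathrm U[0,1]}(T=j)$, which tends to zero as $j\to\infty$.

## 4 Concluding remarks and further discussion

For continuous distortions and convex, coercive losses, the optimal accuracy at high confidence is a deterministic quantity, the Hellinger modulus. Smoothness, curvature and bounded variation affect the size of this modulus, but they are not needed to attain it.

Three questions remain open. At a fixed confidence level, our results place the order of the largest ratio $R_{n,\alpha}/\omega(n^{-1/2})$ between $\sqrt{\log n/\log\log n}$ and $\sqrt{\log n}$, without closing this gap. The exponent 7 in (3) has not been optimized. Finally, we have treated the full model on $\mathcal X$. Submodels defined by moment bounds, which matter for heavy-tailed risks, need a separate analysis.

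# Appendices

The letters $C$ and $c_0$ denote positive constants that may change from line to line.

## A Proofs of results in Section 3.1

### A.1 Proof of Theorem 3.1

**Part (i).** Consider the Weierstrass functions
$$
h(x)=\sum_{j\ge0}2^{-j/q}\cos(2\pi2^jx),\qquad w(x)=\sum_{j\ge0}2^{-j/p}\sin(2\pi2^jx).
$$
They are Hölder of orders $1/q$ and $1/p$. With $\kappa=1/(2\sup|w|)$, put
$$
d(u)=1+\kappa\,w(3u)\,1_{[1/3,2/3]}(u).
$$
Since $w$ has mean zero and vanishes at the integers, $d$ has the stated properties.

For $0\le r\le1/4$, let $G_r$ spread mass $1/3$ uniformly over each of $[0,1+r]$, $[1+r,2+r]$ and $[2+r,3]$. Then
$$
H^2(G_0,G_r)=\tfrac13\big\{(\sqrt{1+r}-1)^2+(1-\sqrt{1-r})^2\big\}\le r^2 .
$$
The function $h$ has period one and mean zero, so
$$
\int h\,\mathrm dG_r=\frac13\Big(\frac1{1+r}-\frac1{1-r}\Big)\int_0^rh=O(r^2).
$$
On $[1/3,2/3]$ we have $G_r^{-1}(u)=3u+r$. By orthogonality,
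$$
t(G_r)=O(r^2)+\frac\kappa3\int_0^1w(x)h(x+r)\,\mathrm dx
=O(r^2)-\frac\kappa6\sum_{j\ge0}2^{-js}\sin(2\pi2^jr),
$$
and $t(G_0)=0$.

Take $r=2^{-l}$. The terms with $j\ge l-1$ vanish, and in the other terms $\sin(2\pi2^jr)\ge4\cdot2^jr$. For large $l$ this gives
$$
\omega(r)\ge c_0\,r\sum_{j\le l-2}2^{j(1-s)}\ge c_0\,\rho_s(r).
$$
By monotonicity of $\omega$, the bound extends to all $r\in(0,1]$ with a smaller constant. Proposition 2.2 completes the proof.

**Part (ii).** Replacing $h$ by $h\circ F^{-1}$ does not increase its norm. We may therefore assume that $F$ is uniform on $(0,1)$. Write $\varepsilon=\varepsilon_{n,\alpha}$ and $m=\log(1/\alpha)$, and consider the bilinear form
$$
Z(h,d)=\int_0^1\{h(\widehat G_n^{-1}(u))-h(u)\}\,d(u)\,\mathrm du .
$$
For the given pair it equals $\widetilde T_n-t(F)$. By bilinearity, it suffices to bound it when $\|h\|_{[q]}=\|d\|_{[p]}=1$.

Let $\phi(x)$ be the supremum of $\sum_i|h(x_i)-h(x_{i-1})|^q$ over increasing sequences in $(0,x]$. Then $\phi$ is nondecreasing, $0\le\phi\le1$, and $|h(x)-h(y)|^q\le|\phi(x)-\phi(y)|$. Pull back the dyadic partitions of $[0,1]$ by $\phi$. This gives nested partitions into at most $2^j$ intervals, on each of which $h$ oscillates by at most $2^{-j/q}$.

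Replace $h$ on each interval by one of its values there, and take successive differences. We obtain a uniformly convergent series $h=\sum_{j\ge0}h_j$, where $h_j$ is a step function with at most $2^j$ steps and $|h_j|\le2\cdot2^{-j/q}$. Decompose $d=\sum_kd_k$ in the same way.

If $|f|\le1$ and $0<x\le2$, Bernstein's inequality gives
$$
P\Big(\int f\,\mathrm d\widehat G_n-\int_0^1 f>x\Big)
=P\Big(\sum_iE_i\Big\{f(X_i)-\int_0^1 f-x\Big\}>0\Big)\le e^{-c_0nx^2}.
$$
Applying this also to $-f$, we get
$$
\Big\|\int f\,\mathrm d\widehat G_n-\int_0^1 f\Big\|_{L^m}\le C\varepsilon . \tag{A.1}
$$
For bounded $f$ and $u\in[0,1]$, we have almost surely
$$
|Z(1_{(0,u]},f)|\le\sup|f|\;|\widehat G_n(u)-u|,
$$
$$
|Z(f,1_{(0,u]})|\le\sup|f|\;|\widehat G_n(u)-u|+\Big|\int_{(0,u]}f\,\mathrm d\widehat G_n-\int_0^uf\Big| .
$$
The second bound uses $\int_0^{\widehat G_n(u)}f(\widehat G_n^{-1}(v))\,\mathrm dv=\int_{(0,u]}f\,\mathrm d\widehat G_n$.

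Expand $h_j$ into indicators of intervals if $j\le k$, and expand $d_k$ otherwise. Together with (A.1) and the trivial bound $|Z(h_j,d_k)|\le2\sup|h_j|\sup|d_k|$, this gives
$$
\|Z(h_j,d_k)\|_{L^m}\le C\,2^{-j/q-k/p}\min(1,2^{\min(j,k)}\varepsilon).
$$
Summing according to $l=\min(j,k)$ yields
$$
\|Z(h,d)\|_{L^m}\le C_{p,q}\sum_{l\ge0}2^{-ls}\min(1,2^l\varepsilon)\le C_{p,q}\,\rho_s(\varepsilon).
$$
By Markov's inequality, $P(|Z|>2e\|Z\|_{L^m})\le(2e)^{-m}\le\alpha/2$. The claim follows from (2). ∎

### A.2 Proof of Proposition 3.1

Let $w(u)=\sum_{j\ge0}2^{-j\gamma}\cos(2\pi2^ju)$ and $\kappa=1/(2w(0))$, and put
$$
d(u)=1+\kappa(2u-1)w(u).
$$
Then $d(u)+d(1-u)=2$. So $d$ is a density, and $\sum_{i=1}^nd(i/N)=n$ for $N=n+1$.

The population and empirical estimating functions are therefore $2(c-t(F))$ and $2(c-T_n^*)$, where $T_n^*=n^{-1}\sum_id(i/N)X_{i:n}$. The expression in (A10) vanishes identically. The other assumptions hold because $X$ is bounded, $\ell'$ is affine, and $d$ is uniformly continuous.

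With $f(u)=(2u-1)^2w(u)$, we have
$$
\mathbb ET_n^*-t(F)=\frac\kappa2\Big\{\frac1n\sum_{i=1}^nf(i/N)-\int_0^1f\Big\}.
$$
The Fourier coefficients of $(2u-1)^2$ are $1/3$ at zero and $2/(\pi^2k^2)$ at $k\ne0$. Those of $w$ are also nonnegative and summable. Hence, for $N=2^l$,
$$
\frac1N\sum_{i=0}^{N-1}f(i/N)-\int_0^1f=\sum_{k\ne0}\widehat f(kN)\ge\frac13N^{-\gamma}.
$$
The bias is thus at least $\kappa N^{-\gamma}/6-O(1/n)$. Finally, $T_n^*$ is a convex combination of uniform order statistics, so its standard deviation is at most $n^{-1/2}=o(n^{-\gamma})$. ∎

## B Proof of Theorem 3.2

### Preliminary results

Fix a law $F$ and a real Borel function $h$. For $k\ge1$, define
$$
\pi_k=P_F\Big(\int h\,\mathrm d(D\circ\widehat G_k)\le0\Big),\qquad
\Phi(z)=\sum_{k\ge1}\frac{\pi_k\,z^{2k}}{k!\,(k-1)!}.
$$
The function $\Phi$ is entire. We use two classical facts.

**Integer weights** (Muroga et al., 1961). For real $a_1,\dots,a_m$ there are integers $n_0,\dots,n_m$, of absolute value at most $(m+1)!$, such that
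$$
\sum_ea_ex_e\le0\iff\sum_en_ex_e\le n_0\qquad\text{for all }x\in\{0,1\}^m .
$$
Indeed, require $\sum_en_ex_e-n_0\le0$ or $\ge1$, according to the side on which $x$ lies. These constraints define a nonempty polyhedron with a vertex, and Cramer's rule gives the bound after clearing denominators.

**Phragmén–Lindelöf principle** (Boas, 1954, Theorem 6.2.4). Let $\Psi$ be holomorphic on $\operatorname{Re}z\ge0$, with $|\Psi(z)|\le C_{\tau'}e^{\tau'|z|}$ for every $\tau'>\tau\ge0$. If $|\Psi|\le M$ on the imaginary axis, then $|\Psi(x)|\le Me^{\tau x}$ for $x\ge0$.

Coulhon and Sikora (2008) use this principle in a similar way to derive heat kernel bounds. The unitary sum over paths in the next proof is Feynman's checkerboard, whose link to random staircase paths is discussed by Gaveau et al. (1984).

**Lemma B.1.** There is an absolute constant $K_0$ such that $|\Phi(\mathrm iy)|\le K_0(1+y^2)^{7/2}$ for all real $y$.

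*Proof.* **Step 1: lattice paths.** Fix integers $a\ge1$ and $b\ge0$, points $x_1\le\dots\le x_a$, and levels $0=v_0\le v_1\le\dots\le v_{b+1}=1$. Consider paths in the grid $\{1,\dots,a\}\times\{0,\dots,b+1\}$ that enter $(1,0)$ from the left, move right or up, and leave $(a,b+1)$ to the right. Each path visits $a+b+1$ vertices.

A path $\gamma$ with $k=k(\gamma)$ vertical runs makes $2k$ turns. It corresponds bijectively to a choice of columns $i_1<\dots<i_k$ and rows $0=j_0<j_1<\dots<j_k=b+1$. Give the vertical edge from $(i,j-1)$ to $(i,j)$ the weight $\{D(v_j)-D(v_{j-1})\}h(x_i)$. The total weight of the path is then
$$
\Lambda(\gamma)=\sum_{l=1}^k\{D(v_{j_l})-D(v_{j_{l-1}})\}\,h(x_{i_l}).
$$

**Step 2: unitarity.** Assign arbitrary real phases $\theta_e$ to the vertical edges. For real $\eta$, we claim that
$$
\Big|\sum_\gamma(\mathrm i\eta)^{2k(\gamma)}\prod_{e\in\gamma}e^{\mathrm i\theta_e}\Big|\le(1+\eta^2)^{(a+b+1)/2}. \tag{B.1}
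$$
Feed amplitude one into $(1,0)$ from the left, and zero into every other entrance of the grid. At each vertex, map the incoming horizontal and vertical amplitudes to the outgoing ones by the unitary matrix
$$
\frac1{\sqrt{1+\eta^2}}\begin{pmatrix}1&\mathrm i\eta\\ \mathrm i\eta&1\end{pmatrix}.
$$
Along each vertical edge $e$, multiply by $e^{\mathrm i\theta_e}$. The sum of squared moduli is preserved, so the amplitude leaving $(a,b+1)$ to the right has modulus at most one. That amplitude is the sum in (B.1) divided by $(1+\eta^2)^{(a+b+1)/2}$.

**Step 3: from phases to the threshold.** There are $m=a(b+1)$ vertical edges. Replace their weights by integers $n_e$ as above, and put $N(\gamma)=\sum_{e\in\gamma}n_e$. Then $\Lambda(\gamma)\le0$ if and only if $N(\gamma)\in J$, where $J$ is an interval of at most $2m(m+1)!+1$ integers. With $\chi(\xi)=\sum_{l\in J}e^{-2\pi\mathrm il\xi}$,
$$
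1_{\{\Lambda(\gamma)\le0\}}=\int_{-1/2}^{1/2}e^{2\pi\mathrm i\xi N(\gamma)}\chi(\xi)\,\mathrm d\xi .
$$
Since $|\chi(\xi)|\le\min\{|J|,1/(2|\xi|)\}$, we have $\int|\chi|\le1+\log^+|J|\le Cm^{5/4}$. Apply (B.1) with $\theta_e=2\pi\xi n_e$, integrate, and use $m\le(a+b+1)^2$. This gives
$$
\Big|\sum_{\gamma:\,\Lambda(\gamma)\le0}(-\eta^2)^{k(\gamma)}\Big|\le C(a+b+1)^{5/2}(1+\eta^2)^{(a+b+1)/2},
$$
with $C$ absolute.

**Step 4: a random grid.** Let the $x_i$ be the order statistics of a sample from $F$. Let $v_1,\dots,v_b$ be those of an independent uniform sample. Any fixed $k$ of the unsorted observations and $k-1$ of the unsorted uniforms generate a copy of $\widehat G_k$. Taking expectations therefore gives
$$
\Big|\sum_{k\ge1}\binom ak\binom b{k-1}(-\eta^2)^k\pi_k\Big|\le C(a+b+1)^{5/2}(1+\eta^2)^{(a+b+1)/2}. \tag{B.2}
$$
This also holds for $a=0$.

For $|y|\ge1$, take $\eta=1/|y|$, and let $a$ and $b$ be independent Poisson variables with mean $y^2$. Since $\mathbb E\binom ak=y^{2k}/k!$, the sum in (B.2) has expectation $y^{-2}\Phi(\mathrm iy)$; the interchange is justified by absolute convergence. By the Cauchy–Schwarz inequality, the expectation of the right side is at most
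$$
C\,\{\mathbb E(a+b+1)^5\}^{1/2}\,\{\mathbb E(1+y^{-2})^{a+b+1}\}^{1/2}\le C|y|^5(2e^2)^{1/2}.
$$
Hence $|\Phi(\mathrm iy)|\le C|y|^7$. For $|y|\le1$, the series gives $|\Phi(\mathrm iy)|\le2$. ∎

The next lemma is a large deviation upper bound of a familiar kind; see Trashorras and Wintenberger (2014) for bootstrapped empirical measures. We give a direct proof.

**Lemma B.2.** Let $F$ be carried by a compact set $B$ on which $h$ is continuous, and let $0<r<\sqrt2$. Suppose that $\int h\,\mathrm d(D\circ G)>0$ for every law $G$ on $B$ with $H(F,G)\le r$. Put $\beta=1-r^2/2$. Then $\pi_k=O(\beta_1^{2k})$ for every $\beta_1>\beta$.

*Proof.* These laws $G$ form a weakly compact set, because $H$ is weakly lower semicontinuous. The map $G\mapsto\int h(G^{-1})\,\mathrm dD$ is weakly continuous, because quantile functions converge outside a countable set and $D$ has no atoms. So this map has a minimum $\zeta>0$ on the set.

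Split the line into finitely many intervals $I_j$ such that $h$ oscillates by less than $\zeta$ on each $B\cap I_j$. Discard those with $p_j=F(I_j)=0$. Put $\widehat g_j=\widehat G_k(I_j)$ and
$$
G=\sum_j\widehat g_j\,F(\,\cdot\mid I_j).
$$
For all but finitely many $u$, the points $G^{-1}(u)$ and $\widehat G_k^{-1}(u)$ lie in the same set $B\cap I_j$. The two distorted integrals of $h$ thus differ by less than $\zeta$. On the event defining $\pi_k$, it follows that $H(F,G)>r$. So $\widehat g$ belongs to the compact set
$$
\mathcal S=\Big\{g\text{ in the probability simplex}:\ \sum_j\sqrt{p_jg_j}\le\beta\Big\}.
$$

For $g\in\mathcal S$, put $s_j=\beta_1^{-1}\sqrt{p_j/(g_j+\epsilon)}$ with $\epsilon>0$ small. Then
$$
\sum_jg_js_j<1,\qquad\sum_jp_j/s_j\le\beta_1^2 .
$$
Finitely many of the open half-spaces $\{g':\sum_jg'_js_j<1\}$ obtained in this way cover $\mathcal S$. For each of them, write $s(x)=s_j$ on $I_j$. Markov's inequality gives
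$$
P\Big(\sum_j\widehat g_js_j<1\Big)=P\Big(\sum_{i=1}^kE_i\{1-s(X_i)\}>0\Big)
\le\big(\mathbb E\,e^{E_1\{1-s(X_1)\}}\big)^k=\Big(\sum_j\frac{p_j}{s_j}\Big)^k\le\beta_1^{2k}.
$$
A union bound completes the proof. ∎

The implied constant in Lemma B.2 depends on $F$, $D$ and $h$ in an uncontrolled way. Lemma B.1 removes this dependence.

**Lemma B.3.** Under the assumptions of Lemma B.2, $\pi_n\le K_1n^7e^{-nr^2}$ for all $n\ge1$, where $K_1$ is absolute.

*Proof.* Lemma B.2 gives $|\Phi(z)|\le C_{\beta_1}|z|e^{2\beta_1|z|}$ for every $\beta_1>\beta$. By Lemma B.1, the Phragmén–Lindelöf principle applies to $\Psi(z)=\Phi(z)/(1+z)^7$, with $\tau=2\beta$ and $M=K_0$. The coefficients of $\Phi$ are nonnegative, so
$$
\frac{\pi_n\,n^{2n}}{n!\,(n-1)!}\le\Phi(n)\le K_0(1+n)^7e^{2\beta n}.
$$
Stirling's bound gives $n!\,(n-1)!\le e^2n^{2n}e^{-2n}$. Since $2(1-\beta)=r^2$, the claim holds with $K_1=2^7e^2K_0$. ∎

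### Proof of the theorem

If $r\ge\sqrt2$, the ball contains $\widehat G_n$ and there is nothing to prove. So let $r<\sqrt2$.

Let $h$ equal $\pm\ell'(\cdot,c)$ plus a constant. Suppose that $\int h\,\mathrm d(D\circ G)>0$ for all $G\in\mathcal P$ with $H(F,G)\le r$. We first show that
$$
P_F\Big(\int h\,\mathrm d(D\circ\widehat G_n)\le0\Big)\le K_1n^7e^{-nr^2}. \tag{B.3}
$$
For small $\epsilon>0$, Lusin's theorem provides a regular set $B$ with $F(B)\ge1-\epsilon$ on which $h$ is continuous. We have $H(F,F_B)\le\sqrt{2\epsilon}$, and every law on $B$ belongs to $\mathcal P$. Thus Lemma B.3 applies to $F_B$ with radius $r-\sqrt{2\epsilon}$. Probabilities under $F^{\otimes n}$ and $F_B^{\otimes n}$ differ by at most $n\epsilon$. Since $K_1$ does not depend on $B$, letting $\epsilon\downarrow0$ proves (B.3).

Now let $c<t_F^-(r)$. By (1), $\lambda_G(c)<0$ throughout the ball. With $h=-\ell'(\cdot,c)$, inequality (B.3) bounds $P_F(\widetilde T_n\le c)$. Letting $c\uparrow t_F^-(r)$ gives the same bound for $P_F(\widetilde T_n<t_F^-(r))$.

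If $c=t_F^+(r)$ is finite, then $\lambda_G(c)\ge0$ throughout the ball. Apply (B.3) to $h=\ell'(\cdot,c)+\zeta$ and let $\zeta\downarrow0$. This bounds $P_F(\lambda_{\widehat G_n}(c)<0)=P_F(\widetilde T_n>t_F^+(r))$.

Adding the two bounds and using (2) proves (3), with $K=\max(1,4K_1)$. ∎

## C Proof of Theorem 3.4

Reflecting $x\mapsto-x$, we may replace $D$ by its dual $\widetilde D$, whose density is $\sum_{j\ge0}2^{j-1}1_{\{u\le4^{-j}\}}$. With $h(x)=\cos\pi x$, the functional becomes
$$
t(F)=\sum_{j\ge0}2^{j-1}A_j(F),\qquad A_j(F)=\int_0^{4^{-j}}h(F^{-1}(u))\,\mathrm du .
$$

**The modulus.** Let $H(F,G)\le r$ and $M=(F+G)/2$. The functions $f=(\mathrm dF/\mathrm dM)\circ M^{-1}$ and $g=(\mathrm dG/\mathrm dM)\circ M^{-1}$ are densities on $(0,1)$ at the same Hellinger distance. The monotone map $M^{-1}$ carries them to $F$ and $G$. It therefore suffices to treat laws with densities $f,g$ and an arbitrary Borel function $|h|\le1$.

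Put $x_j=\min\{F^{-1}(4^{-j}),G^{-1}(4^{-j})\}$ and $r_j^2=\int_{x_{j+1}}^{x_j}(\sqrt f-\sqrt g)^2$. Both laws give mass at most $4^{-j}$ to $(-\infty,x_j]$. Hence
$$
\sum_jr_j^2\le r^2,\qquad r_j^2\le2\cdot4^{-j},\qquad\int_{x_{j+1}}^{x_j}|f-g|\le2^{1-j}r_j .
$$
Truncate each density at its own $4^{-j}$-quantile. The truncated densities have equal mass, and one of them vanishes beyond $x_j$. Thus $|A_j(F)-A_j(G)|\le2\int_{-\infty}^{x_j}|f-g|$, and
$$
|t(F)-t(G)|\le\sum_{j\ge0}2^j\sum_{i\ge j}2^{1-i}r_i\le4\sum_{i\ge0}r_i\le Cr\sqrt{\log(e/r)} .
$$
The last step uses the Cauchy–Schwarz inequality for $i\le\log_2(1/r)$ and the geometric bound for larger $i$.

**The lower bound.** We use the moment-matching method of Lepski et al. (1999) and Cai and Low (2011). Lemma 1 of the latter paper, together with Bernstein's theorem on approximating $|z|$, gives the following. For every even $L\ge2$ there are laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $L$ and
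$$
\int|z|\,\mathrm d\nu_1-\int|z|\,\mathrm d\nu_0\ge c_0/L .
$$

Let $k=\lfloor\frac14\log_2n\rfloor$, $L=2\lceil\log_2k\rceil$ and $\sigma=\frac16\sqrt{L/n}$. For $z\in[-1,1]^k$, let $F_z$ put mass $1/2$ at $0$, mass $4^{-k}/2$ at $-2k-1$, and masses
$$
\tfrac12\,4^{-j}+\sigma2^{-j}z_j\ \text{ at }-2j,\qquad 4^{-j}-\sigma2^{-j}z_j\ \text{ at }-2j+1\qquad(1\le j\le k).
$$
For large $n$ we have $\sigma2^k\le1/2$, so $F_z$ is a probability law. It satisfies $F_z(-2j)=4^{-j}+\sigma2^{-j}z_j$, and its values at odd integers do not depend on $z$.

The slopes of $\widetilde D$ to the left and right of $4^{-j}$ are $2^j-\frac12$ and $2^{j-1}-\frac12$. Consequently,
$$
t(F_z)-t(F_0)=2\sum_{j=1}^k\big\{\widetilde D(4^{-j}+\sigma2^{-j}z_j)-\widetilde D(4^{-j})\big\}
=\sigma\sum_{j=1}^k\Big\{\big(\tfrac32-2^{-j}\big)z_j-\tfrac12|z_j|\Big\}.
$$
Under the priors $\nu_0^{\otimes k}$ and $\nu_1^{\otimes k}$, the means of $t(F_z)$ differ by some $\Delta\ge c_0\sigma k/L$. The standard deviations are at most $2\sigma\sqrt k=o(\Delta)$.

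It remains to compare the two mixture laws of the sample. Condition on the sample with each pair $\{-2j,-2j+1\}$ merged into one point. The law of this merged sample does not depend on $z$. Pair $j$ contains $N_j\sim\mathrm{Bin}(n,\frac32\,4^{-j})$ observations. They are Bernoulli trials with parameter $\frac13+\tau_jz_j$, where $\tau_j=\frac23\sigma2^j$.

Relative to the parameter $1/3$, their likelihood ratio is $\prod_i(1+\tau_jz_j\xi_i)$, with independent centred $\xi_i$ of variance $9/2$. Expand this product and use the matching moments. The total variation distance $\mathrm{TV}_j$ between the two conditional mixtures in pair $j$ then satisfies
$$
\mathbb E\,\mathrm{TV}_j^2\le\sum_{l>L}\mathbb E\binom{N_j}{l}\Big(\frac92\tau_j^2\Big)^l
\le\sum_{l>L}\frac{(L/12)^l}{l!}\le\sum_{l>L}\Big(\frac e{12}\Big)^l\le4^{-L}.
$$
The pairs are conditionally independent under both priors. So the two mixture laws of the sample are within $k2^{-L}\le1/k$ in total variation.

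Suppose an estimator had error at most $\Delta/4$ with probability at least $9/10$ under every $F_z$. Comparing it with the midpoint of the two prior means would give a test whose two error probabilities sum to at most $1/5+o(1)$. This is impossible for large $n$. Hence
$$
R_{n,1/10}\ge\frac\Delta4\ge\frac{c_0\log n}{\sqrt{n\log\log n}} .
$$
The last assertion of the theorem follows from $R_{n,\alpha}\ge R_{n,1/10}$ and $\omega(\varepsilon_{n,\alpha})\le C\sqrt{\log(1/\alpha)\log n/n}$. ∎
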